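# The Markov Structure of Decision Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrimination function of a generative classifier has a unique minimal Markov graph. We show that, when only the decisions of the classifier are kept, no property except monotonicity survives. Every non-empty family of graphs closed under adding edges is the family of graphs whose Markov network classifiers represent some decision function over categorical predictors. Under a suitable distribution, all the other graphs are almost as inaccurate as a coin toss. To realize all families on $n$ nodes, $2^{(1/4+o(1))n^2}$ states per predictor are necessary and sufficient. A function of $n$ binary predictors can have $2^{n^2/2-O(n^{3/2})}$ minimal graphs. As an application we determine the graphs whose expressive power is characterized by forbidden XORs, or by any forbidden patterns of bounded size.

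## 1 Introduction

A generative classifier models the joint distribution of the predictors and the class, but it is usually judged by its decisions alone. Varando, Bielza, Larrañaga and Riccomagno (2018) proved a Hammersley–Clifford theorem for its discrimination function, the logarithm of the posterior odds. It implies that the graphs compatible with a discrimination function are the supergraphs of a single graph. We ask the corresponding question for decisions: *which families of graphs can be the family of all graphs that represent one decision function?*

Ling and Zhang (2002) and Varando et al. (2018) showed that an XOR forces edges in every representing graph. For the edgeless graph, such local tests are known to be insufficient (Fishburn et al., 1991; Taylor and Zwicker, 1995). Gilbert et al. (2023) studied the interaction structures compatible with a set of observed preferences, noting that they are closed under enlargement and can have several minimal elements. To our knowledge, the families that can occur have not been characterized. The closest analogue concerns feature selection: Cover and Van Campenhout (1977) proved that the Bayes errors of the subsets of predictors can come in any order compatible with inclusion. In our setting every model sees every predictor, and all the representing models must agree on the whole sample space.

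In this article we answer the question completely. Section 2 fixes the notation and gives a small example. In Section 3.1 we show how to extend a partial decision function without changing the graphs that represent it. In Section 3.2 we prove that every monotone family occurs, and that even the errors of the graphs can be prescribed. Section 3.3 gives the same answer when the whole ranking of the posterior probabilities is kept. Section 3.4 decides when the XOR condition has a converse. In Section 4.1 we find the number of states needed, with the sharp constant in the exponent, and in Section 4.2 we treat binary predictors. Section 5 contains conclusions and open problems.

We borrow three known devices. The first is the replicated secret sharing of Ito, Saito and Nishizeki (1987); see Rauh (2017) for a related use of secret sharing in information decompositions. The second is the decomposition of a graph into complete bipartite graphs along small blocks (Lupanov, 1956; Erdős and Pyber, 1997). The third is the magic square construction of Taylor and Zwicker (1995).

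## 2 Markov Classifiers

Let $X_1,\dots,X_n$, with $n\ge2$, be predictors with finite sets of states $\mathcal X_i$. Let $\mathcal X=\prod_i\mathcal X_i$ be the sample space and $C\in\{-1,+1\}$ the class. For $A\subseteq[n]$, let $\mathcal F_A$ be the space of real functions on $\mathcal X$ that depend only on $x_A=(x_i)_{i\in A}$. The functions in $\sum_i\mathcal F_{\{i\}}$ are called *additive*.

Graphs are undirected, have node set $[n]$, and are identified with their edge sets. A *clique* is a maximal complete set of nodes. We write $\mathcal F_G$ for the sum of the spaces $\mathcal F_A$ over the cliques $A$ of $G$. It always contains the additive functions.

A *$G$-Markov classifier* is a strictly positive distribution $\operatorname P$ of $(X,C)$ under which any two non-adjacent predictors are independent given the other predictors and $C$. Its discrimination function is
$$f_{\operatorname P}(x)=\ln\frac{\operatorname P(C=+1\mid X=x)}{\operatorname P(C=-1\mid X=x)},$$
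and its decision function is $\operatorname{sign}f_{\operatorname P}$, where $\operatorname{sign}0=-1$. For a fixed $x^0\in\mathcal X$ put $\Delta_Af(x)=f(x)-f(x^0_A,x_{-A})$.

**Theorem 1** (Varando et al., 2018). *For $f:\mathcal X\to\mathbb R$ and a graph $G$, the following are equivalent:*

- *(i) $f$ is the discrimination function of a $G$-Markov classifier;*
- *(ii) $\Delta_A\Delta_Bf\equiv0$ for all disjoint $A,B$ not joined by an edge of $G$;*
- *(iii) $f\in\mathcal F_G$.*

Their proof of (iii) uses (ii) only for single nodes. Thus $f\in\mathcal F_G$ exactly when $G$ contains the graph $\{ij:\Delta_i\Delta_jf\not\equiv0\}$.

**Definition 1.** A graph $G$ *represents* a $\{-1,+1\}$-valued function $\phi$ *on* $Y\subseteq\mathcal X$ if some $f\in\mathcal F_G$ satisfies $\phi f>0$ on $Y$. When $Y=\mathcal X$ we omit it. The family of graphs that represent $\phi$ is denoted by $\mathcal U(\phi)$, and its minimal elements are the *minimal graphs* of $\phi$.

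Zeros of $f$ can be removed by subtracting a small constant. Hence $G\in\mathcal U(\phi)$ if and only if $\phi$ is the decision function of a $G$-Markov classifier. Replacing a state by several copies does not change $\mathcal U(\phi)$.

An *upper family* is a non-empty family of graphs closed under adding edges. Clearly $\mathcal U(\phi)$ is an upper family.

**Definition 2.** For a distribution $Q$ on $\mathcal X$, the *error* of $G$ is
$$R_{\phi,Q}(G)=\min_{f\in\mathcal F_G}Q(\operatorname{sign}f\ne\phi).$$

The error lies in $[0,1/2]$, does not increase when edges are added, and vanishes on $\mathcal U(\phi)$.

We will also use the bound of Cover (1965). In a space of real functions of dimension at most $d$ on $N\ge2$ points, the number of sign patterns of functions without zeros is at most
$$2\sum_{k=0}^{d-1}\binom{N-1}{k}\le N^d.\tag{1}$$

**Example 1.** Let $n=4$ and $x_i=(a_i,b_i)\in\{-1,+1\}^2$, with subscripts modulo 4. The additive function
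$$u=\sum_{i=1}^42^i(b_i-a_{i+1})$$
vanishes exactly when $b_i=a_{i+1}$ for all $i$, and $|u|\ge4$ elsewhere. Therefore
$$u+a_1b_1a_3b_3\qquad\text{and}\qquad u+a_2b_2a_4b_4$$
have the same sign $\phi$, which equals $a_1a_2a_3a_4$ on the 16 zeros of $u$. So the single edge $13$ represents $\phi$, and so does the single edge $24$.

The cycle $G=\{12,23,34,41\}$ does not. On the zeros of $u$, a function of $(x_i,x_{i+1})$ does not depend on $a_{i+3}$. Hence $\phi f$ sums to zero over them for every $f\in\mathcal F_G$.

## 3 Graphs Representing a Decision Function

In this section we prove that every upper family is of the form $\mathcal U(\phi)$. As in Example 1, we first define $\phi$ on the zeros of an additive function.

### 3.1 Flat Sets

**Definition 3.** A set $Z\subseteq\mathcal X$ is *flat* if it is the common zero set of finitely many additive functions.

**Lemma 1.** *Let $Z$ be flat and $\psi:Z\to\{-1,+1\}$. There is an extension $\phi$ of $\psi$ to $\mathcal X$ such that, for every $G$ and $Y\subseteq\mathcal X$, the graph $G$ represents $\phi$ on $Y$ if and only if it represents $\psi$ on $Y\cap Z$.*

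*Proof.* Since $\mathcal X$ is finite, a generic linear combination $u$ of the functions defining $Z$ vanishes exactly on $Z$. Put $\phi=\operatorname{sign}u$ outside $Z$. If $f\in\mathcal F_G$ and $\psi f>0$ on $Y\cap Z$, then $f+Ku\in\mathcal F_G$, and $\phi\cdot(f+Ku)>0$ on $Y$ for large $K$. The converse follows by restriction. ∎

For a product $W=W_1\times\dots\times W_k$ of finite sets, let $\mathcal N(W)$ be the space of sums $h_1+\dots+h_k$ in which $h_r:W\to\mathbb R$ does not depend on $w_r$. The next lemma is the scheme of Ito et al. (1987), with the observation that its valid shares form a flat set.

**Lemma 2.** *Let $L$ be a non-complete graph with cliques $A_1,\dots,A_k$, and let $W=W_1\times\dots\times W_k$. There are a sample space and a flat set $Z$, identified with $W$, such that:*

- *(i) on $Z$, each $w_r$ is a function of a single predictor;*
- *(ii) the restriction of $\mathcal F_L$ to $Z$ is $\mathcal N(W)$;*
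- *(iii) if $ij\notin L$, every function on $Z$ is the restriction of a function in $\mathcal F_{\{i,j\}}$.*

*Proof.* Let $\mathcal X_i=\prod_{r:\,i\notin A_r}W_r$, so that predictor $i$ holds a copy of $w_r$ whenever $i\notin A_r$. Every $w_r$ has a copy, because $A_r\ne[n]$. Let $Z$ be the set on which, for each $r$, all copies of $w_r$ agree. After numbering the elements of $W_r$, these are additive equations. This identifies $Z$ with $W$ and gives (i).

For $B\subseteq[n]$, the vector $x_B$ contains a copy of $w_r$ exactly when $B\not\subseteq A_r$. Thus $x_{A_r}$ contains all coordinates except $w_r$, which gives (ii). A non-adjacent pair lies in no clique and so holds all coordinates, which gives (iii). ∎

We also need a function on $W$ whose values cannot be told apart by signs of functions in $\mathcal N(W)$.

**Lemma 3.** *Let $k\ge2$, $\varepsilon>0$, and let $I$ be a non-empty finite set. For large $M$ there is a surjection $s:W=[M]^k\to I$ such that, for $w$ uniform on $W$,*
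$$\bigl|\Pr(h>0\mid s=t)-\Pr(h>0\mid s=t')\bigr|\le\varepsilon\qquad\text{for all }h\in\mathcal N(W),\ t,t'\in I.$$

*Proof.* Put $N=M^k$. The space $\mathcal N(W)$ contains the constants and has dimension at most $kM^{k-1}$. By (1), the number of sets $S=\{h>0\}$ is at most $\exp(k^2M^{k-1}\ln M)=e^{o(N)}$. One of them is $W$.

Choose the values of $s$ independently and uniformly, and fix $\delta>0$. By Hoeffding's inequality, the estimate
$$\bigl|\,|S\cap s^{-1}(t)|-|S|/|I|\,\bigr|\le\delta N$$
fails with probability at most $2e^{-2\delta^2N}$ for given $S$ and $t$. So for large $M$ some $s$ satisfies it for all $S$ and $t$. If $\delta$ is small enough in terms of $\varepsilon$ and $|I|$, this $s$ is surjective and each $\Pr(S\mid s=t)$ is within $\varepsilon/2$ of $|S|/N$. ∎

### 3.2 Upper Families and Errors

**Theorem 2.** *Let $\mathcal U$ be an upper family and $0<\varepsilon<1/2$. There are a sample space, a decision function $\phi$ and a distribution $Q$ such that:*

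- *(i) $\mathcal U(\phi)=\mathcal U$;*
- *(ii) $R_{\phi,Q}(G)\ge1/2-\varepsilon$ for every $G\notin\mathcal U$.*

*Proof.* Let $L_1,\dots,L_m$ be the graphs outside $\mathcal U$. None is complete. If $m=0$, take $\phi$ constant. Otherwise let $T\ge1$, $I=\{-T,\dots,T\}$ and
$$\Omega=\{t\in I^m:\ t_1+\dots+t_m\in\{0,1\}\}.$$

For a fixed $\ell$, pair each $t\in\Omega$ of sum $0$ with $t+\mathbf e_\ell$, where $\mathbf e_\ell$ is the unit vector, whenever the latter lies in $\Omega$. If $m=1$, every point is paired. If $m\ge2$, at most $2(2T+1)^{m-2}$ points are unpaired, while $|\Omega|\ge(T/m)^{m-1}$. Choose $T$ so that the unpaired fraction is at most $\varepsilon$ for every $\ell$.

For each $\ell$ take $s_\ell:W^\ell\to I$ from Lemma 3, with $k$ the number of cliques of $L_\ell$. Take $Z^\ell\subseteq\mathcal X^\ell$ from Lemma 2, applied to $L_\ell$ and $W^\ell$. Let $\mathcal X_i=\prod_\ell\mathcal X^\ell_i$. The set $Z=\prod_\ell Z^\ell$ is flat in $\mathcal X$. Define on it
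$$\psi(w^1,\dots,w^m)=\operatorname{sign}\Bigl(s_1(w^1)+\dots+s_m(w^m)-\tfrac12\Bigr),$$
and let $\phi$ be the extension given by Lemma 1.

Let $G\in\mathcal U$. Then $G\not\subseteq L_\ell$ for each $\ell$, so $G$ has an edge outside $L_\ell$. By Lemma 2(iii), $s_\ell(w^\ell)$ is, on $Z$, a function of the two predictors of that edge. Thus $G$ represents $\psi$ on $Z$, and hence represents $\phi$.

Define $Q$ by drawing $t$ uniformly from $\Omega$ and then, independently, each $w^\ell$ uniformly from $s_\ell^{-1}(t_\ell)$. Let $G=L_\ell$ and $f\in\mathcal F_G$. Condition on the draw lying in a given pair $\{t,t+\mathbf e_\ell\}$, and on all $w^{\ell'}$ with $\ell'\ne\ell$. The two members of the pair remain equally likely, and they give $\phi=-1$ and $\phi=+1$ respectively. By Lemma 2(ii), $f$ becomes a function $h\in\mathcal N(W^\ell)$. The conditional error is
$$\tfrac12\Pr(h>0\mid s_\ell=t_\ell)+\tfrac12\Pr(h\le0\mid s_\ell=t_\ell+1)\ge\frac{1-\varepsilon}2.$$
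So the error of $f$ is at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$. This proves (ii) and completes the proof of (i). ∎

For instance, for $n\ge5$ one decision function is represented exactly by the non-planar graphs, and another exactly by the Hamiltonian graphs. By mixing such examples we can prescribe all errors exactly.

**Theorem 3.** *Let $\rho$ assign to each graph a number in $[0,1/2)$, with value $0$ at the complete graph. Suppose that $G\subsetneq H$ implies either $\rho(G)>\rho(H)$ or $\rho(G)=\rho(H)=0$. Then there are $\phi$ and $Q$ with $R_{\phi,Q}=\rho$ and $\mathcal U(\phi)=\rho^{-1}(0)$.*

*Proof.* The family $\mathcal U=\rho^{-1}(0)$ is an upper family. Let $\Pi$ be the polytope of non-increasing $[0,1/2]$-valued functions on graphs that vanish on $\mathcal U$, with coordinates indexed by the graphs outside $\mathcal U$. Then $\rho$ is an interior point of $\Pi$. Let $\mathcal R\subseteq\Pi$ be the set of functions $R_{\phi,Q}$ with $\mathcal U(\phi)\supseteq\mathcal U$, over all sample spaces.

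We first show that $\mathcal R$ is convex. Given $(\phi^0,Q^0)$ on $\mathcal X^0$ and $(\phi^1,Q^1)$ on $\mathcal X^1$, let $\mathcal X_i$ be the disjoint union of $\mathcal X^0_i$ and $\mathcal X^1_i$. The set $Z=\mathcal X^0\cup\mathcal X^1$ is flat, since it is defined by the equality of the indicators of $x_i\in\mathcal X^1_i$. Each clique term of a function in $\mathcal F_G$ can be chosen separately on $\mathcal X^0$ and on $\mathcal X^1$. Therefore the common extension $\phi$ from Lemma 1 is represented by every graph in $\mathcal U$. For $Q=\lambda Q^0+(1-\lambda)Q^1$ it satisfies
$$R_{\phi,Q}=\lambda R_{\phi^0,Q^0}+(1-\lambda)R_{\phi^1,Q^1}.$$

By Theorem 2, the closure of $\mathcal R$ contains $\frac12\mathbb 1[G\notin\mathcal V]$ for every upper family $\mathcal V\supseteq\mathcal U$. Every $\rho'\in\Pi$ is an average of such functions, because $\rho'=\int_0^{1/2}\mathbb 1[\rho'>t]\,dt$. Thus the closure of $\mathcal R$ is $\Pi$. A convex set contains the interior of its closure, so $\rho\in\mathcal R$. Finally, a graph with positive error does not represent $\phi$. ∎

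In particular, the errors of the $n^{n-2}$ spanning trees can be put in any order while the errors of all other graphs stay fixed. To see this, take a strictly decreasing function of the number of edges and perturb it slightly on the trees.

**Remark 1.** Theorems 2 and 3 hold, with the same proofs, for hierarchical log-linear models in place of graphs. The cliques are replaced by the maximal generating sets, assumed to cover $[n]$. In Lemma 2(iii), the non-edge is replaced by any set contained in no generating set.

### 3.3 Rankings

The ranking of the configurations by posterior probability determines all the classifiers obtained by varying the threshold. For preferences on connected domains, overlapping separability properties force further additivity under regularity assumptions (Gorman, 1968). On finite domains the graphs compatible with a ranking are still arbitrary.

**Theorem 4.** *For every upper family $\mathcal U$ there is a strict linear order on some sample space with the following property. A $G$-Markov classifier whose posterior $\operatorname P(C=+1\mid X=x)$ increases strictly along the order exists if and only if $G\in\mathcal U$.*

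*Proof.* The posterior is an increasing function of the discrimination function, so we may work with the latter. Take $\phi$ on $\mathcal X$ with $\mathcal U(\phi)=\mathcal U$, and give predictor $i$ the states $(x_i,\sigma_i)\in\mathcal X_i\times\{-1,+1\}$.

Number the elements of each $\mathcal X_i$, and let $u$ be a generic linear combination of the functions $x_i$ and $\sigma_i-\sigma_1$. The only ties of $u$ are between $(x,\mathbf 1)$ and $(x,-\mathbf 1)$. Order the configurations by $u$, and in each tie put $(x,\phi(x)\mathbf 1)$ on top.

Suppose $f=\sum_Ag_A\in\mathcal F_G$ satisfies $\phi f>0$, where $A$ runs over the cliques. Then $Ku+\sum_A\sigma_{\min A}\,g_A$ lies in $\mathcal F_G$ and increases strictly along the order for large $K$. Conversely, if $f'\in\mathcal F_G$ increases strictly along the order, then $f(x)=f'(x,\mathbf 1)-f'(x,-\mathbf 1)$ lies in $\mathcal F_G$ and satisfies $\phi f>0$. ∎

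### 3.4 Application to Forbidden XORs

**Definition 4.** Let $A,B\subset[n]$ be disjoint and non-empty, and let $D$ be the set of remaining nodes. The function $\phi$ has an *XOR between $A$ and $B$* if, for some $x_A,x'_A,x_B,x'_B,x_D$,
$$\phi(x_A,x_B,x_D)=\phi(x'_A,x'_B,x_D)=+1,\qquad\phi(x_A,x'_B,x_D)=\phi(x'_A,x_B,x_D)=-1.$$

The necessary condition of Varando et al. (2018, Corollary 1) amounts to having no XOR between two non-adjacent nodes. Let $K_{A|B}$ be the complete graph with the edges between $A$ and $B$ removed. These are exactly the graphs with two cliques. The next lemma is the classical description of Ferrers relations (Riguet, 1951).

**Lemma 4.** *The graph $K_{A|B}$ represents $\phi$ if and only if $\phi$ has no XOR between $A$ and $B$.*

*Proof.* For $f=g(x_A,x_D)+h(x_B,x_D)$, the sums of $f$ over the two pairs of points in Definition 4 are equal. So an XOR cannot be represented.

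Suppose there is no XOR. For each $x_D$, the sets $S(x_A,x_D)=\{x_B:\phi(x_A,x_B,x_D)=+1\}$ are nested. Enumerate the values of $x_B$ so that all these sets are initial segments, and let $\pi(x_B,x_D)\ge1$ be the position of $x_B$. Then $|S(x_A,x_D)|+\frac12-\pi(x_B,x_D)$ has sign $\phi$. ∎

**Corollary 1.** *The absence of XORs between non-adjacent nodes characterizes the decision functions represented by $G$, on every sample space, if and only if $G$ lacks at most one edge.*

*Proof.* Sufficiency follows from Lemma 4. For necessity, apply Theorem 2 to the family of graphs lacking at most one edge. The resulting function has no XOR between any two nodes, and no graph lacking two edges represents it. ∎

One may try to repair the condition by forbidding other patterns. A *subgrid of width $m$* is a set $\prod_i\mathcal Y_i\subseteq\mathcal X$ with $|\mathcal Y_i|\le m$ for all $i$.

**Theorem 5.** *For a graph $G$, the following are equivalent:*

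- *(i) $G$ has at most two cliques;*
- *(ii) on every sample space, $G$ represents each $\phi$ that has no XOR between sets not joined by an edge of $G$;*
- *(iii) there is an $m\ge1$ such that, on every sample space, $G$ represents each $\phi$ that it represents on all subgrids of width $m$.*

*Proof.* A complete graph represents every function. For two cliques, Lemma 4 gives (ii), and also (iii) with $m=2$. Now suppose that $G$ has $k\ge3$ cliques.

Take $\phi$ with $\mathcal U(\phi)=\{H:H\not\subseteq G\}$. If no edge of $G$ joins $A$ and $B$, then $K_{A|B}$ properly contains $G$ and so represents $\phi$. By Lemma 4, (ii) fails.

Given $m$, apply Lemma 2 to $G$, with $W_1=W_2=\mathbb Z/(m+1)\mathbb Z$ and $W_r=\{-1,+1\}$ for $r\ge3$. Put $\pi=w_3\cdots w_k$ and $E=\{w:w_2\in\{w_1,w_1+1\}\}$. Define
$$\psi(w)=\begin{cases}\pi&\text{if }w_2=w_1,\\-\pi&\text{if }w_2=w_1+1,\\+1&\text{if }w\notin E,\end{cases}$$
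and extend $\psi$ to $\phi$ by Lemma 1. Every line of $W$ parallel to a coordinate axis either misses $E$ or meets it in two points with opposite values of $\psi$. Hence $\sum_E\psi h=0$ for all $h\in\mathcal N(W)$, and $G$ does not represent $\phi$.

Let $Y$ be a subgrid of width $m$. By Lemma 2(i), $w_1$ omits a value on $Y\cap Z$. After a common cyclic shift of $w_1$ and $w_2$, we may assume this value is $m$. Reading $w_1,w_2$ as integers in $\{0,\dots,m\}$, the function
$$h=\pi\cdot(w_1+\tfrac12)-\pi w_2+(m+1)\,\mathbb 1[w\notin E]$$
satisfies $\psi h>0$ on $Y\cap Z$. Its three terms do not depend on $w_2$, $w_1$ and $w_3$ respectively, so $h\in\mathcal N(W)$. By Lemmas 1 and 2, $G$ represents $\phi$ on $Y$. Thus (iii) fails. ∎

## 4 Size of the Sample Space

The sample spaces used in Theorem 2 are very large. In this section we find how large they must be for part (i) of that theorem, and what remains true for binary predictors.

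### 4.1 Number of States

Let $q(n)$ be the least $q$ such that every upper family on $n$ nodes equals $\mathcal U(\phi)$ for some $\phi$ on $[q]^n$.

**Theorem 6.** *As $n\to\infty$,*
$$\frac{n^2}4-O(n)\ \le\ \log_2q(n)\ \le\ \frac{n^2}4+O\Bigl(\frac{n^2}{\log n}\Bigr).$$

*Proof.* Put $\nu=\binom n2$. We start with the upper bound. Let $\mathcal U$ be an upper family. We may assume that it omits the edgeless graph, since otherwise a constant function will do.

*The sample space.* Split $[n]$ into $p=\lceil n/b\rceil$ blocks $B_1,\dots,B_p$ of size at most $b=\lceil\frac12\log_2n\rceil$. For a graph $L$ put
$$S_L(j,h)=\{i\in B_h:\ i\ne j,\ ij\notin L\}.$$
An *$L$-solution* is a collection of integers $v_i$, $y_{jh}$, $z_S$ in $[0,2^n]$. Here $i,j\in[n]$, $h\in[p]$, and $S$ runs over the non-empty subsets of the blocks. They must satisfy
$$y_{jh}+z_{S_L(j,h)}=v_1+\dots+v_n\qquad\text{whenever }S_L(j,h)\ne\emptyset.\tag{2}$$
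Write the $\nu$ edge indicators of $L$, in a fixed order, as the binary digits of two integers $\alpha(L),\beta(L)<2^{\lceil\nu/2\rceil}$. To a graph $L$ and an $L$-solution we associate the configuration whose $i$th state lists:

- (a) the edge indicators of $L$ for the pairs that meet the block of $i$;
- (b) all the bits $\delta_{jh}=\mathbb 1[S_L(j,h)\ne\emptyset]$;
- (c) the non-negative integer $t_i=\alpha(L)+i\beta(L)<(n+1)2^{\lceil\nu/2\rceil}$;
- (d) the integers $v_i$, $y_{ih}$ for $h\in[p]$, and $z_S$ for $S\ni i$.

Let $\mathcal X_i$ consist of all lists with entries in these ranges, and let $Z$ be the set of associated configurations. Then
$$\log_2|\mathcal X_i|\le bn+np+\lceil\nu/2\rceil+\log_2(n+1)+(n+1)(1+p+2^b)=\frac{n^2}4+O\Bigl(\frac{n^2}{\log n}\Bigr).$$

*The set $Z$ is flat.* First require that all copies of each entry agree. A configuration then determines a graph $L$ through (a). The condition on $\delta_{jh}$ involves $x_j$ alone, and the condition on $t_i$ is linear in the entries. Equation (2) can be written as
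$$\delta_{jh}y_{jh}+\sum_{\emptyset\ne S\subseteq B_h}\mathbb 1[S_L(j,h)=S]\,z_S-\sum_i\delta_{jh}v_i=0.$$
The first term is a function of $x_j$. The term indexed by $S$ is a function of the state of any one node of $S$, and $\delta_{jh}v_i$ is a function of $x_i$. So all the conditions are additive.

Define $\psi$ on $Z$ to be $+1$ if $L\in\mathcal U$, and $(-1)^{v_1+\dots+v_n}$ otherwise. By Lemma 1, it suffices to show that exactly the graphs in $\mathcal U$ represent $\psi$ on $Z$.

*Graphs in $\mathcal U$.* On $Z$, any two states $x_i,x_j$ determine $L$, through $t_i$ and $t_j$. If $ij\notin L$ and $i\in B_h$, then $i\in S_L(j,h)$, so by (2) they also determine $v_1+\dots+v_n$. Hence there is $g_{ij}\in\mathcal F_{\{i,j\}}$ that, on $Z$, equals $\psi$ when $L\in\mathcal U$ or $ij\notin L$, and equals $0$ otherwise. A graph $G\in\mathcal U$ has at least one edge, and has an edge outside each $L\notin\mathcal U$. Thus $\psi\sum_{ij\in G}g_{ij}>0$ on $Z$.

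*Graphs outside $\mathcal U$.* Let $L\notin\mathcal U$. For each clique $A$ of $L$, choose a node $i_A\notin A$ and put
$$v_i=\mathbb 1[i=i_A],\qquad z_S=\mathbb 1[S\cap A=\emptyset],\qquad y_{jh}=\mathbb 1[S_L(j,h)\cap A\ne\emptyset].$$
This is an $L$-solution with $\sum_iv_i=1$. Since $A$ is complete, all entries (d) held by nodes of $A$ are zero.

For a set $T$ of cliques, the sum of the corresponding solutions is again an $L$-solution. Call its configuration $x^T$. Then $\psi(x^T)=(-1)^{|T|}$, and $x^T_A$ does not depend on whether $A\in T$. Hence $\sum_T\psi(x^T)f(x^T)=0$ for all $f\in\mathcal F_L$, and $L$ does not represent $\psi$. This proves the upper bound.

*The lower bound.* Let $q=q(n)$ and let $G_0$ consist of the single edge $12$. Since $\dim\mathcal F_{G_0}\le nq^2$, bound (1) shows that $G_0$ represents at most $q^{n^2q^2}$ functions on $[q]^n$.

Let $\mathcal M$ be the set of graphs with $\lfloor(\nu-1)/2\rfloor$ edges that avoid the edge $12$. Then $|\mathcal M|\ge2^{\nu-1}/\nu$. For $\mathcal M'\subseteq\mathcal M$, the upper family generated by $\mathcal M'\cup\{G_0\}$ meets $\mathcal M$ exactly in $\mathcal M'$. These $2^{|\mathcal M|}$ families require distinct functions, all represented by $G_0$. Therefore
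$$n^2q^2\log_2q\ge2^{\nu-1}/\nu.$$
As $\log_2q=O(n^2)$, we obtain $\log_2q\ge\nu/2-O(\log n)$. ∎

### 4.2 Binary Predictors

By Theorem 6, binary predictors cannot realize all upper families when $n$ is large. We show that they can if isolated nodes are added.

Let $\tau:\mathcal X\to\mathbb R^d$ have additive coordinates. A *comparison of length* $k\ge2$ consists of non-empty level sets $P_1,\dots,P_k,N_1,\dots,N_k$ of $\tau$, possibly repeated, with $\sum_a\tau(P_a)=\sum_a\tau(N_a)$. A function $f$ *satisfies* it if
$$\sum_a\min_{P_a}f>\sum_a\max_{N_a}f.$$

**Lemma 5.** *Given comparisons of lengths $k_1,\dots,k_m$, add $\sum_\ell k_\ell^2$ binary predictors. For a graph $G$ on the original nodes, let $G^+$ be $G$ with the new nodes isolated. There is a decision function $\phi$ such that $G^+\in\mathcal U(\phi)$ if and only if some $f\in\mathcal F_G$ satisfies all the comparisons.*

*Proof.* If $m=0$, take $\phi$ constant. Otherwise arrange the new predictors in $k_\ell\times k_\ell$ matrices $Y^\ell$ with entries in $\{0,1\}$. Impose the additive equations
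$$Y^\ell_{ab}+Y^\ell_{a'b'}=Y^\ell_{ab'}+Y^\ell_{a'b},\qquad\sum_\ell\frac1{k_\ell}\sum_{a,b}Y^\ell_{ab}=1.$$
By the first equations, the ones in each matrix form a union of rows or a union of columns. By the last, the ones of all the matrices together form a single row or column.

A real matrix with prescribed row and column sums exists whenever the two totals agree. So there are vectors $\mu^\ell_{ab}\in\mathbb R^d$ with row sums $\tau(P^\ell_a)$ and column sums $\tau(N^\ell_b)$. Impose also $\tau(x)=\sum_{\ell,a,b}\mu^\ell_{ab}Y^\ell_{ab}$. The resulting flat set $Z$ consists of the points of each $P^\ell_a$ paired with row $a$ of $Y^\ell$, and the points of each $N^\ell_b$ paired with column $b$. Let $\psi=+1$ on the former and $\psi=-1$ on the latter, and extend $\psi$ by Lemma 1.

The functions in $\mathcal F_{G^+}$ are those of the form $f(x)-\sum\lambda^\ell_{ab}Y^\ell_{ab}$ with $f\in\mathcal F_G$. Such a function has strict sign $\psi$ on $Z$ exactly when the row sums of each $\lambda^\ell$ are below the numbers $\min_{P^\ell_a}f$ and its column sums are above the numbers $\max_{N^\ell_b}f$. Such a matrix $\lambda^\ell$ exists exactly when $f$ satisfies comparison $\ell$. ∎

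For two binary predictors $i,j$ write
$$\theta_{ij}(f)=f(\mathbf e_i+\mathbf e_j)-f(\mathbf e_i)-f(\mathbf e_j)+f(\mathbf 0).$$
This vanishes when $f\in\mathcal F_G$ and $ij\notin G$.

**Corollary 2.** *For every upper family $\mathcal U$ on $n$ nodes there is a decision function $\phi$ of $n$ binary predictors and some additional binary predictors such that $G^+\in\mathcal U(\phi)$ if and only if $G\in\mathcal U$.*

*Proof.* Take $\tau(x)=x$. For each $L\notin\mathcal U$, the inequality $\sum_{ij\notin L}\theta_{ij}(f)>0$ is a comparison, and no $f\in\mathcal F_L$ satisfies it. For $G\in\mathcal U$, the function $\sum_{ij\in G}x_ix_j$ satisfies all of them. Apply Lemma 5. ∎

Even when all predictors are counted, the number of minimal graphs can approach, on the logarithmic scale, the number $2^{\binom n2}$ of all graphs.

**Theorem 7.** *The largest number of minimal graphs of a decision function of $n$ binary predictors is $2^{n^2/2-O(n^{3/2})}$.*

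*Proof.* Only the lower bound needs proof. Let $s\ge4$ be a power of two, let $2^J=s^2/2$, and let $p\ge2$. Take the following binary predictors:

- $x_i$ for $i$ in disjoint groups $V_1,\dots,V_p$ of size $s$;
- $y_a$ and $y'_a$ for $a\in[p]$;
- $z_j$ and $z'_j$ for $0\le j\le J$.

Let the coordinates of $\tau$ be the $p$ functions $\sum_{i\in V_a}x_i-y_a-sy'_a$, the two sums $\sum_ay_a$ and $\sum_ay'_a$, and all the $z_j,z'_j$.

For $t=1,2$, let $D_t$ be the level set on which $\sum_ay_a=t$ and the other coordinates of $\tau$ vanish. Its points select $t$ groups and one node in each. Define $D'_t$ in the same way with $\sum_ay'_a=t$. Its points select $t$ whole groups. Every point with $x=y=y'=0$ is a level set by itself. Put
$$\gamma=\max_{D_2}f-2\min_{D_1}f+f(\mathbf 0),\qquad\gamma'=\min_{D'_2}f-2\max_{D'_1}f+f(\mathbf 0),$$
and let $\eta_j$ be the value of $\theta(f)$ for the pair $z_j,z'_j$. The inequalities
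$$\eta_0>\gamma,\qquad\eta_j>2\eta_{j-1}\quad(1\le j\le J),\qquad\gamma'>\eta_J\tag{3}$$
are comparisons of lengths $4$, $6$ and $4$ respectively. Lemma 5 gives a function $\phi$ of $p(s+2)+38J+34$ binary predictors.

Let $G$ consist of the edges $z_jz'_j$ and exactly $2^J+1$ edges between each two groups. We claim that $G^+$ is a minimal graph of $\phi$.

Let $f$ be the sum of $x_ix_{i'}$ over the edges between groups, plus $\sum_j2^j(1+(j+1)\varepsilon)z_jz'_j$. It has $\gamma=1$ and $\gamma'=2^J+1$, and satisfies (3) for small $\varepsilon>0$. So $G^+$ represents $\phi$.

Now let $H\subseteq G$, and let $f\in\mathcal F_H$ satisfy (3). The nodes $y_a,y'_a$ are isolated, so their terms cancel in the second differences that follow. For $i,i'$ in different groups we get $\theta_{ii'}(f)\le\gamma$. Some such pair is non-adjacent, so $\gamma\ge0$. Then $\eta_j>2^j\gamma\ge0$, and $H$ contains every edge $z_jz'_j$.

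Suppose $H$ has $c$ edges between $V_a$ and $V_{a'}$. It has no triangle inside $V_a\cup V_{a'}$, so $f$ is at most quadratic in these predictors when the others are zero. Consequently
$$2^J\gamma<\eta_J<\gamma'\le\sum_{i\in V_a,\ i'\in V_{a'}}\theta_{ii'}(f)\le c\gamma.$$
This forces $c>2^J$. Hence $H=G$, which proves the claim.

For large $n$, choose $s$ with $\sqrt n\le s<2\sqrt n$, and take the largest $p$ for which $\phi$ has at most $n$ predictors. Add irrelevant predictors to reach $n$; as isolated nodes they preserve minimality. Then $ps=n-O(\sqrt n)$, and the binary logarithm of the number of graphs $G$ is
$$\binom p2\log_2\binom{s^2}{s^2/2+1}=\binom p2\bigl(s^2-O(\log s)\bigr)=\frac{n^2}2-O(n^{3/2}).\qquad∎$$

## 5 Conclusions and Future Work

We characterized the families of graphs that represent a decision function, or a ranking, over categorical predictors: they are exactly the upper families. The Hammersley–Clifford property of a generative classifier therefore depends on the numerical values of its posterior odds. The best errors attainable with different graphs are likewise essentially unconstrained beyond monotonicity. Forbidden patterns of bounded size describe the expressive power of a graph exactly when it has at most two cliques.

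Two questions remain open. The distributions in Theorems 2 and 3 are concentrated on flat sets, and we do not know which error functions occur when the predictors are independent and uniform. The lower bound in Theorem 6 comes from counting, and it would be interesting to find explicit upper families that require exponentially many states.
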